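\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\med}{\mathrm{med}}

\title{Optimal deviation bounds and necessary and sufficient conditions for the stochastic convergence of Ces\`{a}ro means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibaut, Luedtke and van der Laan showed that an exponential tail bound on the terms of an arbitrarily dependent sequence passes, with some loss, to its Ces\`{a}ro mean. Under their hypothesis, we determine up to constant factors the largest possible probability that the Ces\`{a}ro mean crosses a boundary at any time after a given one. This yields a time-uniform form of their inequality with the best possible exponent, an exact upper-class test, and a law of the iterated logarithm. For slowly growing levels and tails that are exponential or lighter, we also find the exact constant, which is the exponential of Euler's constant. For arbitrary marginal laws and boundaries, we determine the worst-case crossing probability within a factor of two. We deduce a condition on the marginal laws that is necessary and sufficient for the Ces\`{a}ro mean to converge almost surely, at a given rate, under every dependence structure.
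\end{abstract}

\section{Introduction}

If $0\le\beta<1$ and a real sequence is $o(n^{-\beta})$, then so is the sequence of its running averages. \citet{blv} asked what remains of this fact for random variables $(X_n)_{n\ge1}$ and their Ces\`{a}ro means $\bar X_n:=n^{-1}\sum_{k=1}^nX_k$. They showed that it fails for convergence in probability, and that it holds in mean and almost surely. Their main quantitative result assumes that
\begin{equation}\label{eq:hyp}
\pr(X_n\ge C_0n^{-\beta}+x)\le C_1\exp(-C_2nx^\gamma)\qquad(n\ge1,\ x>0),
\end{equation}
where $C_0\ge0$, $C_1,C_2,\gamma>0$ and $0<\beta<1$. For $\beta<\delta<\min(1,1/\gamma)$ and $y\ge1$, their Proposition 4 concludes that
\begin{equation}\label{eq:blv}
\pr\Big(\bar X_n\ge\frac{C_0n^{-\beta}}{1-\beta}+\frac{3n^{-\delta}y}{1-\delta}\Big)\le C_4n^\alpha\exp\{-C_2n^{\alpha(1-\gamma\delta)}y^\gamma\},\qquad
\alpha:=\frac{\gamma(1-\delta)}{\gamma(1-\delta)+1-\gamma\delta}.
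\end{equation}
Nothing is assumed about dependence. We keep this setting and ask for the best possible conclusions.

\begin{question}\label{q:marg}
Given only the marginal laws, how likely can $\bar X_n$ be to cross a prescribed boundary?
\end{question}
\begin{question}\label{q:conv}
Exactly which marginal laws force $n^\beta\bar X_n\to0$, in probability or almost surely?
\end{question}
\begin{question}\label{q:exp}
What is the best deviation bound, holding simultaneously over $n$, that follows from \eqref{eq:hyp}?
\end{question}

For one fixed $n$, such problems have been studied under the name of risk aggregation. Bounds that average the upper quantiles of the summands underlie the $p$-value merging rules of \citet{vw} and the concentration inequality of \citet{lt}, who prove asymptotic sharpness under a uniform envelope condition. These tools already improve \eqref{eq:blv} at a fixed $n$; see Remark~\ref{rem:fixed}. Finer bounds are the dual bound of \citet{ep} and the convolution bounds of \citet{bllw}. The latter are exact in several cases, including marginals with decreasing densities, but not in general. Limit theorems under arbitrary dependence for identically distributed summands can be found in \citet{rs} and \citet{wang}.

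Our main result is Proposition~\ref{prop:main} in Section~\ref{sec:exp}, which answers Question~\ref{q:exp} and can be read independently of the preceding sections. Put $H_n:=\sum_{k=1}^nk^{-1/\gamma}$. The proposition says that, for $C_1\ge1$ and any positive nondecreasing $(t_n)$, the supremum over all sequences satisfying \eqref{eq:hyp} of
\[
\pr\Big\{\exists n\ge m:\ \bar X_n\ge\frac{C_0}{n}\sum_{k=1}^nk^{-\beta}+\frac{H_n}{n}\Big(\frac{t_n}{C_2}\Big)^{1/\gamma}\Big\}
\]
equals, up to factors depending only on $\gamma$,
\[
\min\Big\{1,\ C_1e^{-t_m}+C_1\sum_{n>m}\frac{e^{-t_n}}{n^{1/\gamma}H_n}\Big\}.
\]
For $\gamma\ge1$ and slowly growing $(t_n)$, it also gives the exact limiting ratio. As a consequence, \eqref{eq:blv} holds uniformly over all later times, without the factor $n^\alpha$, and with an exponent that is optimal down to its leading constant.

Section~\ref{sec:two} answers Question~\ref{q:marg} within a factor of two, with no assumption on the marginals. In particular, the dual bound is never more than twice the truth. Sections~\ref{sec:prob} and~\ref{sec:as} answer Question~\ref{q:conv}. The criterion for convergence in probability follows quickly from classical arguments, while the almost sure criterion rests on Section~\ref{sec:two}.

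A \emph{coupling} of laws $(\mu_k)$ is a sequence $(X_k)$, on any probability space, with $X_k\sim\mu_k$ for all $k$. We write $S_n:=n\bar X_n$, $x_+:=\max(x,0)$ and $x_-:=(-x)_+$. Finally, $\kappa:=\exp\{-\Gamma'(1)\}=1.781\ldots$ is the exponential of Euler's constant.

\section{A motivating example}\label{sec:motiv}

Let $Z_1,Z_2,\ldots$ be i.i.d., let $\ell$ be a bounded loss with risk $R$ and minimal risk $R^*$, and let $\widehat f_k$ be fitted on $Z_1,\ldots,Z_k$. As observed by \citet{blv}, the error of the online estimator of $R^*$ splits as
\[
\frac1n\sum_{k=1}^n\ell(\widehat f_k)(Z_{k+1})-R^*=\frac1n\sum_{k=1}^n\{\ell(\widehat f_k)(Z_{k+1})-R(\widehat f_k)\}+\bar X_n,\qquad X_k:=R(\widehat f_k)-R^*.
\]
An analyst who monitors this estimator and stops at a data-dependent time needs both terms to be controlled for all $n$ at once. Martingale inequalities do this for the first term. For the second, learning theory typically supplies a bound such as \eqref{eq:hyp} for each $X_k$ separately, and no information on their joint law. Example~\ref{ex:erm} returns to this problem.

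\section{The worst-case probability of crossing a boundary}\label{sec:two}

Fix a finite nonempty set $I$ of positive integers with maximum $N$, real numbers $(b_n)_{n\in I}$, and laws $\mu_1,\ldots,\mu_N$ on $\mathbb R$. Let
\[
M:=\sup\pr(\exists n\in I:\ S_n>b_n),
\]
the supremum being over all couplings. The corresponding quantity for an infinite set of times is the supremum of $M$ over its finite subsets. Define $\rho_{r,d}(x):=\min\{1,(x-r)_+/d\}$ for $d>0$, and $\rho_{r,0}(x):=\Ind(x>r)$. Set
\[
D:=\inf\Big\{\sum_{k=1}^N\int\max_{n\in I,\,n\ge k}\rho_{r_{nk},d_n}\,d\mu_k\ :\ r_{nk}\in\mathbb R,\ d_n\ge0,\ d_n+\sum_{k=1}^nr_{nk}\le b_n\text{ for all }n\in I\Big\}.
\]
When $I=\{N\}$, this is the dual bound of \citet{ep}, written for unequal marginals and with the limiting case $d=0$ included.

\begin{proposition}\label{prop:two}
For all marginals and boundaries, $\min(1,D/2)\le M\le\min(1,D)$. The constant $2$ cannot be lowered, even when $I=\{N\}$.
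\end{proposition}

The lower bound uses a deterministic lemma. It is a continuous counterpart of the theorem of \citet{carr} that knapsack-cover inequalities have integrality gap at most two, and it was suggested by that theorem.

\begin{lemma}\label{lem:ramp}
Let $\psi_1,\ldots,\psi_n:\mathbb R\to[0,\infty]$ each have infimum zero, and suppose that $\sum_k\psi_k(x_k)\ge1$ whenever $\sum_kx_k>b$. Then there are $r_k\in\mathbb R$ and $d\ge0$ with $d+\sum_kr_k\le b$ and $\rho_{r_k,d}\le2\psi_k$ for every $k$.
\end{lemma}

\begin{proof}
Let $\mathcal G_k:=\{(x,\psi_k(x)):\psi_k(x)<1/2\}$, and let $\mathcal K\subset\mathbb R^2$ be the Minkowski sum of the convex hulls of these nonempty sets. We claim that $x\le b$ whenever $(x,y)\in\mathcal K$ and $y\le1/2$.

Write $(x,y)$ as a sum of convex combinations of finitely many points $(x_{kj},y_{kj})\in\mathcal G_k$. Maximize $\sum_{k,j}\lambda_{kj}x_{kj}$ subject to $\lambda_{kj}\ge0$, $\sum_j\lambda_{kj}=1$ for each $k$, and $\sum_{k,j}\lambda_{kj}y_{kj}\le1/2$. The maximum is at least $x$. It is attained at a vertex, which has at most $n+1$ nonzero coordinates. Thus every $k$ uses a single point, except possibly one $k$ that uses two. For that $k$, keep the point with the larger abscissa. This gives $x_1,\ldots,x_n$ with $\sum_kx_k\ge x$ and $\sum_k\psi_k(x_k)<1/2+1/2$. By hypothesis $\sum_kx_k\le b$, which proves the claim.

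The convex set $\mathcal K$ therefore misses the open quadrant $\{x>b,\ y<1/2\}$. By separation, there are $u,v\ge0$, not both zero, such that $ux-vy\le ub-v/2$ on $\mathcal K$. Since $\mathcal K$ contains points with $y<1/2$, we have $u>0$. With $d:=v/(2u)$, it follows that $x-2dy\le b-d$ on $\mathcal K$. Hence the numbers $r_k:=\sup\{x-2dy:(x,y)\in\mathcal G_k\}$ are finite and sum to at most $b-d$. If $\psi_k(x)<1/2$, then $(x-r_k)_+\le2d\psi_k(x)$, so $\rho_{r_k,d}(x)\le2\psi_k(x)$, also when $d=0$. If $\psi_k(x)\ge1/2$, the last inequality is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take $(r_{nk},d_n)$ as in the definition of $D$. If $S_n>b_n$, then $\sum_{k\le n}(X_k-r_{nk})_+>d_n$, so $\sum_{k\le n}\rho_{r_{nk},d_n}(X_k)\ge1$. Taking maxima over $n$ term by term, and then expectations, gives $M\le D$.

For the lower bound we may assume $M<1$. Fix $M'\in(M,1)$. The duality theorem of \citet{kellerer} states that, for a bounded lower semicontinuous $g$ on $\mathbb R^N$, the supremum of $Eg(X_1,\ldots,X_N)$ over couplings equals the infimum of $\sum_k\int f_k\,d\mu_k$ over $\mu_k$-integrable $f_k:\mathbb R\to(-\infty,\infty]$ satisfying $\sum_kf_k(x_k)\ge g(x)$ everywhere. Apply it to the indicator of the crossing set, which is open, and choose $(f_k)$ with $\sum_k\int f_k\,d\mu_k\le M'$.

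As $\sum_kf_k(x_k)\ge0$, each $f_k$ is bounded below, and $c:=\sum_k\inf f_k$ lies in $[0,M']$. The functions $\psi_k:=(f_k-\inf f_k)/(1-c)$ satisfy
\[
\sum_k\int\psi_k\,d\mu_k\le\frac{M'-c}{1-c}\le M'.
\]
For $n\in I$, taking the infimum over $x_{n+1},\ldots,x_N$ shows that $\psi_1,\ldots,\psi_n$ meet the hypothesis of Lemma~\ref{lem:ramp} with $b=b_n$. The lemma supplies admissible $r_{nk},d_n$ with $\rho_{r_{nk},d_n}\le2\psi_k$. The right-hand side does not depend on $n$, so $D\le2M'$. Let $M'\downarrow M$.

For the last assertion, take $\mu_k=\mathrm{Bernoulli}(1/N)$, $I=\{N\}$ and $b_N=1$. Markov's inequality gives $M\le1/2$. Consider any admissible $(r_k)$ and $d$. If $d>0$, then $\sum_k\rho_{r_k,d}(X_k)\ge1$ whenever $S_N=1$. Some coupling has $S_N=1$ surely, so the objective is at least $1$. If $d=0$, then either some $r_k<0$ or at most one $r_k$ is at least $1$, and in both cases the objective is at least $1-1/N$. Thus $D\ge1-1/N$.
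\end{proof}

\section{Convergence in probability}\label{sec:prob}

In this section and the next, $(B_n)$ is a positive nondecreasing sequence tending to infinity. For $B_n=n^{1-\beta}$ with $\beta<1$, we have $S_n/B_n=n^\beta\bar X_n$. We write $F_k^{-1}$ for the quantile function of $\mu_k$, and $\med_k:=F_k^{-1}(1/2)$.

\begin{proposition}\label{prop:prob}
We have $S_n/B_n\to0$ in probability for every coupling of $(\mu_k)$ if and only if
\[
\sum_{k=1}^n\med_k=o(B_n)\qquad\text{and}\qquad\sum_{k=1}^nE\min\Big(1,\frac{|X_k-\med_k|}{B_n}\Big)\to0.
\]
\end{proposition}

We first reduce the problem to nonnegative variables. For $U$ uniform on $(0,1)$, let $\nu_k^\pm$ be the law of $|F_k^{-1}\{(1\pm U)/2\}-\med_k|$. The law of $|X_k-\med_k|$ is then $(\nu_k^++\nu_k^-)/2$.

\begin{lemma}\label{lem:sign}
Suppose that $S_n/B_n\to0$ in probability for every coupling of $(\mu_k)$. Then $\sum_{k\le n}\med_k=o(B_n)$, and $\sum_{k\le n}V_k/B_n\to0$ in probability for every coupling $(V_k)$ of $(\nu_k^+)$ or of $(\nu_k^-)$. The same holds with almost sure convergence throughout.
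\end{lemma}

\begin{proof}
Let $(V_k^+)$ and $(V_k^-)$ be such couplings. Choosing between the sequences $(\med_k+V_k^+)$ and $(\med_k-V_k^-)$ by one independent fair coin gives a coupling of $(\mu_k)$. Hence $B_n^{-1}\sum_{k\le n}(\med_k\pm V_k^\pm)\to0$ for both signs. The number $B_n^{-1}\sum_{k\le n}\med_k$ lies between these two quantities, so it tends to zero. Subtracting it gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prob}]
Sufficiency follows from the subadditivity of $\min(1,\cdot)$ on $[0,\infty)$. For necessity, apply Lemma~\ref{lem:sign} to independent $V_k$. As in the classical degenerate convergence criterion,
\[
E\exp\Big(-\sum_{k\le n}V_k/B_n\Big)\le\exp\Big\{-(1-e^{-1})\sum_{k\le n}E\min(1,V_k/B_n)\Big\}.
\]
The left-hand side tends to one, so the sum on the right tends to zero. Average over the two signs.
\end{proof}

\section{Almost sure convergence}\label{sec:as}

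Kronecker's lemma gives a simple sufficient condition for almost sure convergence. That condition becomes necessary once a negligible deterministic part is removed from each term.

\begin{proposition}\label{prop:as}
We have $S_n/B_n\to0$ almost surely for every coupling of $(\mu_k)$ if and only if $\sum_{k\le n}\med_k=o(B_n)$ and there are numbers $r_k\ge0$ such that
\begin{equation}\label{eq:as}
\sum_{k=1}^nr_k=o(B_n)\qquad\text{and}\qquad\sum_{k=1}^\infty E\min\Big\{1,\frac{(|X_k-\med_k|-r_k)_+}{B_k}\Big\}<\infty.
\end{equation}
\end{proposition}

\begin{proof}
Under \eqref{eq:as}, the series $\sum_k(|X_k-\med_k|-r_k)_+/B_k$ converges almost surely. Kronecker's lemma then gives $\sum_{k\le n}|X_k-\med_k|=o(B_n)$ almost surely, which proves sufficiency.

For necessity, let $(\nu_k)$ be either $(\nu_k^+)$ or $(\nu_k^-)$, and let $V_k\sim\nu_k$. By Lemma~\ref{lem:sign}, it is enough to establish \eqref{eq:as} with $V_k$ in place of $|X_k-\med_k|$, since the two resulting sequences $(r_k)$ can be added. We use the dyadic blocks $J_j:=\{k:2^j\le B_k<2^{j+1}\}$, $j\ge0$, familiar from the strong law for independent variables. Put
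\[
M_j(\varepsilon):=\sup\pr\Big(\sum_{k\in J_j}V_k>\varepsilon2^j\Big),
\]
the supremum being over couplings.

We have $\sum_jM_j(\varepsilon)<\infty$ for every $\varepsilon>0$. Otherwise, couple each block so as to attain at least half of $M_j(\varepsilon)$, and make the blocks independent. The second Borel--Cantelli lemma would give $\limsup_n\sum_{k\le n}V_k/B_n\ge\varepsilon/2$ almost surely, contradicting Lemma~\ref{lem:sign}. By a diagonal argument, there are $\varepsilon_j\in(0,1]$ with $\varepsilon_j\to0$ and $\sum_jM_j(\varepsilon_j)<\infty$.

For each large $j$ with $J_j$ nonempty, Proposition~\ref{prop:two} provides $d_j\ge0$ and real numbers $(s_k)_{k\in J_j}$ such that
\[
d_j+\sum_{k\in J_j}s_k\le\varepsilon_j2^j,\qquad\sum_{k\in J_j}E\rho_{s_k,d_j}(V_k)\le2M_j(\varepsilon_j)+2^{-j}\le\frac12.
\]
Since $V_k\ge0$, we have $\sum_{k\in J_j}\rho_{s_k,d_j}(0)\le1/2$. This implies $\sum_{k\in J_j}(s_k)_-\le d_j/2$, also when $d_j=0$. Setting $r_k:=(s_k)_+$, we obtain
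\[
d_j/2+\sum_{k\in J_j}r_k\le\varepsilon_j2^j.
\]
Set $r_k:=0$ for the finitely many remaining $k$. Then $\sum_{k\le n}r_k\le\sum_{j:2^j\le B_n}\varepsilon_j2^j=o(B_n)$. Moreover, $d_j\le2^{j+1}\le2B_k$ for $k\in J_j$, so $\min\{1,(V_k-r_k)_+/B_k\}\le2\rho_{s_k,d_j}(V_k)$. The expectations of these terms are summable.
\end{proof}

\begin{example}
The counterexample of \citet{blv} consists of Bernoulli variables whose means decay like a power of $n$ more slowly than $n^{-\beta}$. The two criteria locate the thresholds. Let $0<\beta<1$, and let $X_n$ be Bernoulli with mean $n^{-\beta}(\log n)^{-\theta}$ for large $n$. Then $n^\beta\bar X_n\to0$ in probability for every coupling if and only if $\theta>0$, and almost surely for every coupling if and only if $\theta>1$. For the second statement, take $r_k=0$ when $\theta>1$. When $\theta\le1$, the first condition in \eqref{eq:as} forces $r_k\le1/2$ for all but $o(n)$ indices $k\le n$, so the series diverges.
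\end{example}

\section{Exponential deviation bounds}\label{sec:exp}

We allow arbitrary centerings $c_n\in\mathbb R$ and scales $a_n>0$. Fix $\gamma>0$ and $C_1\ge1$, and suppose that
\begin{equation}\label{eq:gen}
\pr(X_n\ge c_n+a_nt^{1/\gamma})\le C_1e^{-t}\qquad(n\ge1,\ t>0).
\end{equation}
Condition \eqref{eq:hyp} is the case $c_n=C_0n^{-\beta}$, $a_n=(C_2n)^{-1/\gamma}$. Taking $C_1\ge1$ is no restriction for upper bounds, because $C_1$ can be enlarged. Put $A_n:=\sum_{k\le n}a_k$, $A_0:=0$ and $w_n:=a_n/A_n$. Given a nondecreasing sequence of levels $t_n\in(0,\infty]$, define
\[
\mathcal E_n:=\Big\{\sum_{k=1}^n(X_k-c_k)\ge A_nt_n^{1/\gamma}\Big\},\qquad
p_m:=\sup\pr\Big(\bigcup_{n\ge m}\mathcal E_n\Big),\qquad
\Lambda_m:=e^{-t_m}+\sum_{n>m}w_ne^{-t_n},
\]
where the supremum is over all sequences satisfying \eqref{eq:gen}. Infinite levels cover finite time horizons.

\begin{proposition}\label{prop:main}
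\begin{enumerate}
\item[(i)] There is a constant $K_\gamma$ depending only on $\gamma$, with $K_\gamma=\kappa$ for $\gamma\ge1$, such that for all $m\ge1$,
\[
\min\Big(\frac1e,\frac{C_1\Lambda_m}2\Big)\le p_m\le K_\gamma C_1\Big\{2e^{-t_m}+\sum_{n>m}w_n(1+w_n)e^{-t_n}\Big\}\le2K_\gamma C_1\Lambda_m.
\]
\item[(ii)] Suppose that $A_n\to\infty$. If $\sum_nw_ne^{-t_n}<\infty$, then for every sequence satisfying \eqref{eq:gen}, almost surely only finitely many $\mathcal E_n$ occur. If the series diverges, then for some such sequence, almost surely infinitely many $\mathcal E_n$ occur.
\item[(iii)] Suppose that $\gamma\ge1$, $A_n\to\infty$, $w_n\to0$ and $\Lambda_1<\infty$. Suppose also that $t_n=t(A_n)$ for a nondecreasing $t:(0,\infty)\to(0,\infty)$ with $t(2s)-t(s)\to0$ as $s\to\infty$. Then $p_m/(C_1\Lambda_m)\to\kappa$ as $m\to\infty$.
\end{enumerate}
\end{proposition}

Before giving the proof, we draw the consequences for \eqref{eq:hyp}. In that case $A_n=C_2^{-1/\gamma}H_n$, $w_n\le1/n$ and $nw_n\to(1-1/\gamma)_+$.

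\begin{corollary}\label{cor:blv}
Assume \eqref{eq:hyp}, let $0<\delta<\min(1,1/\gamma)$, and put $\varphi_m:=\inf_{n\ge m}[3n^{1-\delta}/\{(1-\delta)H_n\}]^\gamma$. There is a constant $C$, depending only on $C_1,C_2,\gamma,\delta$, such that for all $m\ge1$ and $y\ge1$,
\begin{equation}\label{eq:new}
\pr\Big(\exists n\ge m:\ \bar X_n\ge\frac{C_0n^{-\beta}}{1-\beta}+\frac{3n^{-\delta}y}{1-\delta}\Big)\le C\exp(-C_2\varphi_my^\gamma).
\end{equation}
With $\alpha$ as in \eqref{eq:blv}, we have $\varphi_m\ge m^{\alpha(1-\gamma\delta)}$ for every $m$. As $m\to\infty$,
\[
\varphi_m\sim\Big(\frac3{1-\delta}\Big)^\gamma\times
\begin{cases}
\zeta(1/\gamma)^{-\gamma}\,m^{\gamma(1-\delta)},&\gamma<1,\\
m^{1-\delta}/\log m,&\gamma=1,\\
(1-1/\gamma)^\gamma\,m^{1-\gamma\delta},&\gamma>1.
\end{cases}
\]
For some sequence satisfying \eqref{eq:hyp}, the probability in \eqref{eq:new} is $\exp[-\{1+o(1)\}C_2\varphi_my^\gamma]$ as $m\to\infty$.
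\end{corollary}

Writing $u=\gamma(1-\delta)$ and $v=1-\gamma\delta$, the power $uv/(u+v)$ in \eqref{eq:blv} is thus replaced by $\min(u,v)$, which is always strictly larger.

\begin{proof}
Let $g_n$ be the expression under the infimum. Then
\[
n\log(g_n/g_{n-1})\to\gamma\{1-\delta-(1-1/\gamma)_+\}>0.
\]
Hence $g_n$ eventually increases to infinity, $\varphi_n=g_n$ for large $n$, and $n(\varphi_n-\varphi_{n-1})\to\infty$. The asymptotics of $\varphi_m$ follow from those of $H_m$.

Take $t_n:=C_2\varphi_ny^\gamma$. There is an $m_0$, not depending on $y\ge1$, such that $w_n\le1/n\le t_n-t_{n-1}$ for $n>m_0$. For these $n$ we have $w_ne^{-t_n}\le\int_{t_{n-1}}^{t_n}e^{-t}\,dt$, so $\Lambda_m\le(m_0+2)e^{-t_m}$ for all $m$. Also,
\begin{equation}\label{eq:center}
0\le\frac{n^{1-\beta}}{1-\beta}-\sum_{k\le n}k^{-\beta}\le\frac1{1-\beta}.
\end{equation}
The event in \eqref{eq:new} is therefore contained in $\bigcup_{n\ge m}\mathcal E_n$, and Proposition~\ref{prop:main}(i) gives \eqref{eq:new}.

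Next, the identity $\alpha(1-\gamma\delta)=\gamma(1-\delta)(1-\alpha)$ gives
\[
H_n\le\sum_{k\le n^\alpha}k^{-\delta}+n^{-\alpha(1/\gamma-\delta)}\sum_{k\le n}k^{-\delta}\le\frac{2n^{\alpha(1-\delta)}}{1-\delta},
\]
and hence $g_n\ge n^{\alpha(1-\gamma\delta)}$. For the last assertion, take $X_k=c_k+a_k\xi^{1/\gamma}$ with a single standard exponential $\xi$, and use \eqref{eq:center} at $n=m$.
\end{proof}

\begin{corollary}
Assume \eqref{eq:hyp} with $\gamma\ge1$, and put
\[
\epsilon_n:=\frac{\gamma}{\gamma-1}\Big(\frac{\log\log n}{C_2n}\Big)^{1/\gamma}\quad(\gamma>1),\qquad
\epsilon_n:=\frac{\log n\,\log\log\log n}{C_2n}\quad(\gamma=1).
\]
Then $\limsup_n\{\bar X_n-C_0n^{-\beta}/(1-\beta)\}/\epsilon_n\le1$ almost surely. Equality holds almost surely for some sequence satisfying \eqref{eq:hyp}.
\end{corollary}

\begin{proof}
Take $t_n=\theta\log\log\max(A_n,e^e)$ with $\theta>0$, so that $A_nt_n^{1/\gamma}/n\sim\theta^{1/\gamma}\epsilon_n$. The term $w_ne^{-t_n}$ has order $1/\{n(\log n)^\theta\}$ if $\gamma>1$, and order $1/\{n\log n(\log\log n)^\theta\}$ if $\gamma=1$. It is summable exactly when $\theta>1$. Apply Proposition~\ref{prop:main}(ii) with $\theta\downarrow1$ and with $\theta=1$, together with \eqref{eq:center}.
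\end{proof}

\begin{example}\label{ex:erm}
Example 2 of \citet{blv} describes empirical risk minimizers whose excess risks satisfy \eqref{eq:hyp} with $\gamma=C_1=1$. For $\varepsilon\in(0,1)$, take $t_n=\log(6/\varepsilon)+2\log(1+\log H_n)$. For $n\ge2$ we have $w_n\le1/3$ and $w_n\le\log(H_n/H_{n-1})$, so $\sum_{n\ge2}w_n(1+w_n)(1+\log H_n)^{-2}\le4/3$. Since $\kappa(2+4/3)<6$, with probability at least $1-\varepsilon$ the remainder of Section~\ref{sec:motiv} satisfies
\[
\bar X_n\le\frac{C_0n^{-\beta}}{1-\beta}+\frac{H_n}{C_2n}\Big\{\log\frac6\varepsilon+2\log(1+\log H_n)\Big\}\qquad\text{for all }n\ge1,
\]
where $H_n\le1+\log n$.
\end{example}

\begin{remark}\label{rem:fixed}
For a single $n$ and $\gamma\ge1$, the bound $\pr(\mathcal E_n)\le eC_1e^{-t_n}$ follows from the fact that $e$ times a weighted geometric mean of $p$-values is a $p$-value; see \citet{vw}, who credit the unweighted case to Mattner. It suffices to apply this fact to $\min(1,C_1e^{-\xi_k})$, with $\xi_k$ as in the proof below. We therefore claim no novelty for the fixed-time bound. Summing it over $n$ gives the series $\sum_ne^{-t_n}$, which lacks the weights $w_n$. Proposition~\ref{prop:main} identifies the correct series and its constant.
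\end{remark}

All three lower bounds come from one construction. It uses the familiar device of laying arcs end to end around a circle, as in systematic sampling. Let $h(u):=\{\log(C_1/u)\}^{1/\gamma}$ for $0<u\le1$.

\begin{lemma}\label{lem:circle}
For any nonnegative numbers $(\pi_n)_{n\ge1}$, there are variables $U_k$, each uniform on $(0,1]$, and events $\mathcal B_n$, empty when $\pi_n=0$, with the following properties.
\begin{enumerate}
\item[(a)] The sequence $X_k:=c_k+a_kh(U_k)$ satisfies \eqref{eq:gen}.
\item[(b)] $\pr(\bigcup_n\mathcal B_n)=\min(1,\sum_n\pi_n)$. If $\sum_n\pi_n=\infty$, then infinitely many $\mathcal B_n$ occur.
\item[(c)] On $\mathcal B_n$, we have $U_k\le\sum_{j=k}^n\pi_j$ for all $k\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\mathbb R/\mathbb Z$, and put $\Pi_n:=\sum_{j\le n}\pi_j$, with $\Pi_0:=0$. Let $U_k$ be the smallest positive representative of $U-\Pi_{k-1}$. Let $\mathcal B_n$ be the event that $U$ has a representative in $(\Pi_{n-1},\Pi_n]$. Part (a) holds because $h(U_k)\ge t^{1/\gamma}$ exactly when $U_k\le C_1e^{-t}$. Part (b) holds because the intervals are consecutive. On $\mathcal B_n$, the point $U-\Pi_{k-1}$ has a representative in $(0,\Pi_n-\Pi_{k-1}]$ for each $k\le n$, which gives (c).
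\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Upper bound in (i).} As in fixed-time expected shortfall bounds, we dominate the event by excesses over thresholds. Here we integrate over a continuum of thresholds, chosen so that one integral serves all $n$.

We may assume $t_m<\infty$. Put $\xi_k:=\{(X_k-c_k)_+/a_k\}^\gamma$ and $q:=\max(1,1/\gamma)$. Since $C_1\ge1$, we have $\pr(\xi_k\ge t)\le C_1e^{-t}$ for all real $t$. Integrating gives
\begin{equation}\label{eq:excess}
E(\xi_k-r)_+^q\le C_1\Gamma(q+1)e^{-r}\qquad(r\in\mathbb R).
\end{equation}
By the power mean inequality,
\begin{equation}\label{eq:power}
\Big(\frac1{A_n}\sum_{k\le n}a_k\xi_k^q\Big)^{1/q}\ge t_n\qquad\text{on }\mathcal E_n.
\end{equation}

Equip $(0,\infty)^2$ with the measure $d\omega=z^{-2}\,ds\,dz$. Each rectangle $R_n:=(0,A_n]\times(A_n,\infty)$ has $\omega$-measure one. On $R_n$, the functions $\log(A_n/s)$ and $\log(z/A_n)$ are independent standard exponentials under $\omega$. Their sum $L(s,z):=\log(z/s)$ does not depend on $n$, and on every $R_n$ it has the law of a variable $G$ with density $xe^{-x}$. Note that $EG=2$ and $E\log G=\Gamma'(2)=1-\log\kappa$.

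Let $\sigma:=\log\kappa$ if $q=1$, and $\sigma:=1+\{E(\log G)_-^q\}^{1/q}$ if $q>1$. Set $K_\gamma:=e^\sigma\Gamma(q+1)$. Let $k(s):=k$ for $s\in(A_{k-1},A_k]$. On the union $R$ of those $R_n$ with $n\ge m$ and $t_n<\infty$, define
\[
r(s,z):=t_{\max\{k(s),m\}}-\sigma-\log L(s,z),\qquad W(s,z):=\{\xi_{k(s)}-r(s,z)\}_+.
\]
We claim that $\int_{R_n}W^q\,d\omega\ge1$ on $\mathcal E_n$, for each $n\ge m$ with $t_n<\infty$. As the levels are nondecreasing,
\[
0\le\xi_{k(s)}\le W+t_n-\sigma-\log L\qquad\text{on }R_n.
\]
If $q=1$, integrating over $R_n$ and using \eqref{eq:power} gives $t_n\le\int_{R_n}W\,d\omega+t_n-1$. If $q>1$, we may assume $t_m\ge\sigma$, since otherwise the asserted bound exceeds one. Minkowski's inequality and \eqref{eq:power} then give $t_n\le(\int_{R_n}W^q\,d\omega)^{1/q}+(t_n-\sigma)+(\sigma-1)$. This proves the claim.

By the claim, Tonelli's theorem and \eqref{eq:excess},
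\[
\pr\Big(\bigcup_{n\ge m}\mathcal E_n\Big)\le E\int_RW^q\,d\omega\le K_\gamma C_1\int_R\exp(-t_{\max\{k(s),m\}})\,L\,d\omega.
\]
The set $R$ is the disjoint union of $R_m$ and the strips $(A_{n-1},A_n]\times(A_n,\infty)$ with $n>m$ and $t_n<\infty$. The integral of $L$ over $R_m$ is $2$. Over the $n$th strip it is
\[
\int_{A_{n-1}}^{A_n}\frac{1+\log(A_n/s)}{A_n}\,ds=2w_n+(1-w_n)\log(1-w_n)\le w_n(1+w_n).
\]
This proves the upper bound.

\medskip\noindent\emph{Lower bound in (i).} Put $Q_{m-1}:=0$ and $Q_n:=\max_{m\le j\le n}A_je^{-t_j}$ for $n\ge m$. Let $\pi_n^0:=C_1(Q_n-Q_{n-1})/A_n$ for $n\ge m$, and $\pi_n^0:=0$ for $n<m$. Summation by parts, with $Q_{n-1}/A_{n-1}\ge e^{-t_{n-1}}\ge e^{-t_n}$ for $n>m$, gives
\[
\frac1{C_1}\sum_{n=m}^N\pi_n^0=\frac{Q_N}{A_N}+\sum_{n=m+1}^Nw_n\frac{Q_{n-1}}{A_{n-1}}\ge\sum_{n=m+1}^Nw_ne^{-t_n}.
\]
Also $\pi_m^0=C_1e^{-t_m}$. Hence $\sum_n\pi_n^0\ge C_1\Lambda_m/2$.

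Apply Lemma~\ref{lem:circle} with any $0\le\pi_n\le\pi_n^0$. If $\mathcal B_n$ is nonempty, then $Q_n>Q_{n-1}$, so $Q_n=A_ne^{-t_n}$. By part (c) of the lemma, on $\mathcal B_n$,
\begin{equation}\label{eq:avg}
\frac1{A_n}\sum_{k\le n}a_kU_k\le\frac1{A_n}\sum_{j\le n}A_j\pi_j\le\frac{C_1Q_n}{A_n}=C_1e^{-t_n}.
\end{equation}
Now choose $(\pi_n)$ with sum $\min(1/e,C_1\Lambda_m/2)$. On $\mathcal B_n$ we then have $U_1,\ldots,U_n\le1/e$. The function $h$ is decreasing. It is convex on $(0,1/e]$, because there $l:=\log(C_1/u)\ge1$ and $h''(u)=\gamma^{-1}u^{-2}l^{1/\gamma-2}(l+1/\gamma-1)$. Jensen's inequality and \eqref{eq:avg} give $A_n^{-1}\sum_{k\le n}a_kh(U_k)\ge t_n^{1/\gamma}$ on $\mathcal B_n$. Thus $\mathcal B_n\subset\mathcal E_n$, and part (b) of the lemma gives the lower bound.

\medskip\noindent\emph{Part (ii).} Since $A_n\to\infty$, we have $\sum_nw_n=\infty$ by the Abel--Dini theorem. If $\sum_nw_ne^{-t_n}$ converges, it follows that $t_n\to\infty$ and $\Lambda_m\to0$. The first assertion then follows from (i).

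Suppose that the series diverges. Choose $t_*>0$ such that $C_1e^{-t}(1+\gamma t)\le1/e$ for all $t\ge t_*$. Replacing $t_n$ by $\max(t_n,t_*)$ shrinks $\mathcal E_n$ and preserves divergence, so assume $t_n\ge t_*$. Apply Lemma~\ref{lem:circle} with $\pi=\pi^0$ and $m=1$. Then infinitely many $\mathcal B_n$ occur.

Fix $n$ with $\mathcal B_n$ nonempty, and put $u_n:=C_1e^{-t_n}$. The tangent line to $h$ at $u_n$ is decreasing and vanishes at $u_n(1+\gamma t_n)\le1/e$. It lies below $h$ on $(0,1/e]$ by convexity, and on $[1/e,1]$ because $h\ge0$. Averaging this linear minorant and using \eqref{eq:avg} shows again that $\mathcal B_n\subset\mathcal E_n$.

\medskip\noindent\emph{Part (iii).} As in (ii), $t_m\to\infty$ and $\Lambda_m\to0$. Put $\Lambda_m':=\Lambda_m-e^{-t_m}$ and fix $\eta\in(0,1)$. The hypotheses imply that, for all large $m$,
\begin{equation}\label{eq:slow}
w_j\le\eta\qquad\text{and}\qquad t_n-t_j\le\eta\{1+\log(A_n/A_j)\}\qquad(n\ge j\ge m).
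\end{equation}
For $n>m$ and $s\in(A_{n-1},A_n]$, we have $A_n\le s/(1-\eta)$. Therefore
\[
e^{t_m}\Lambda_m'\ge e^{-\eta}A_m^\eta\sum_{n>m}a_nA_n^{-1-\eta}\ge e^{-\eta}(1-\eta)^2A_m^\eta\int_{A_m}^\infty s^{-1-\eta}\,ds=\frac{e^{-\eta}(1-\eta)^2}{\eta}.
\]
As $\eta$ is arbitrary, $e^{-t_m}=o(\Lambda_m')$. Thus $\Lambda_m'\sim\Lambda_m$, and (i) gives $\limsup_mp_m/(C_1\Lambda_m)\le\kappa$.

For the reverse inequality, fix $\lambda\in(0,\kappa)$ and define
\[
Y(v):=-\log\lambda-\eta(1+v)-\log(\eta+v)\qquad(v\ge0).
\]
As $\eta\downarrow0$, the integral $\int_0^\infty Y(v)e^{-v}\,dv$ tends to $\log(\kappa/\lambda)>0$. Fix $\eta$ for which it is positive. For large $m$, apply Lemma~\ref{lem:circle} with $\pi_n:=\lambda C_1w_ne^{-t_n}\Ind(n>m)$.

Let $n>m$, $k\le n$ and $s\in(A_{k-1},A_k]$. Put $v:=\log(A_n/s)$ and $k':=\max(k,m+1)$. From \eqref{eq:slow} and $w_j\le\log(A_j/A_{j-1})$, we obtain
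\[
\sum_{j=k'}^nw_j\le\eta+v,\qquad t_j\ge t_n-\eta(1+v)\quad(k'\le j\le n).
\]
Part (c) of the lemma now gives $\log(C_1/U_k)\ge t_n+Y(v)$ on $\mathcal B_n$. Averaging over $s\in(0,A_n]$, we find that on $\mathcal B_n$,
\begin{equation}\label{eq:last}
\frac1{A_n}\sum_{k\le n}a_kh(U_k)\ge t_n^{1/\gamma}\int_0^\infty\{1+Y(v)/t_n\}_+^{1/\gamma}e^{-v}\,dv.
\end{equation}
For $\gamma\ge1$ and all real $x$, we have $|(1+x)_+^{1/\gamma}-1|\le|x|$. By dominated convergence, as $t\to\infty$,
\[
t\int_0^\infty\big[\{1+Y(v)/t\}_+^{1/\gamma}-1\big]e^{-v}\,dv\to\frac1\gamma\int_0^\infty Y(v)e^{-v}\,dv>0.
\]
Since $t_n\ge t_m\to\infty$, the integral in \eqref{eq:last} exceeds one for all $n>m$ once $m$ is large. Hence $\mathcal B_n\subset\mathcal E_n$, and $p_m\ge\min(1,\lambda C_1\Lambda_m')$. Letting $m\to\infty$ and then $\lambda\uparrow\kappa$ completes the proof.
\end{proof}

\end{document}
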